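Claude

*Autonomous unpublished manuscript*

UDC 519.6

# NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE OF RANDOM SEARCH WITH BOUNDED DENSITIES IN VECTOR OPTIMIZATION

A continuous vector function is maximized on a compact set by a random search that keeps all nondominated trial points. The search may be adaptive, provided that its conditional sampling densities stay between two positive constants. We give a necessary and sufficient condition, in terms of a deterministic capacity, for the retained sets to converge in probability in the Hausdorff metric. The condition does not depend on the adaptation rule. An analogous condition holds for random grids with independent evaluation errors. An integral test identifies the almost sure cluster points of the search. For independent, identically distributed trials we also obtain a criterion for almost sure convergence and an exact test for the one-sided rate of approach. For nonconstant linear criteria on a full-dimensional polytope, with densities taken relative to volume, convergence reduces to a condition on faces.

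**Keywords:** vector optimization, random search, Pareto optimality, set convergence, capacity, dominance resistance.

## INTRODUCTION

We determine when random search converges for the problem

$$\bar F(x)=\{F_1(x),\dots,F_m(x)\}\to\max_{x\in X\subset\mathbb R^n},\tag{1}$$

where $X$ is compact and $\bar F$ is continuous. Let $X^*$ be the set of weakly Pareto optimal points, that is, of those $x$ for which no $z\in X$ has $\bar F(z)>\bar F(x)$ in every component. The basic evolutionary scheme generates trial points, possibly using the values already observed, and keeps the set $X_N^*$ of nondominated points among the first $N$. Norkin [1] asked for conditions under which such schemes converge, and in particular whether $X_N^*\to X^*$ under uniform sampling.

The theorem of [1] uses a tolerance $\bar\varepsilon>0$. It places the limits of approximately nondominated sets between $X^*$ and the $\bar\varepsilon$-nondominated set. Other results give sufficient conditions for special selection rules [2], treat finite feasible sets [3], or give approximation in objective space when every weakly Pareto optimal point is Pareto optimal [4]. A known obstacle is that points far from the Pareto set can be very hard to dominate. Zheng, Deng and Wang [5] measure this by the reciprocal of the probability of domination and estimate its growth. Goldie and Resnick [6] give an integral test for a different notion, records that dominate all their predecessors. We know of no earlier necessary and sufficient condition for convergence of $X_N^*$ in a general continuous problem.

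We obtain such a condition, without convexity or smoothness, for convergence in probability of every search whose sampling densities are bounded above and away from zero (Theorem 2). It follows from a two-sided estimate with constants depending only on $m$ (Theorem 1). Theorem 3 treats objectives computed with independent errors. Theorem 4 describes the almost sure behaviour, and for independent sampling it settles the almost sure form of Norkin's question. Theorem 5 makes the answer explicit for linear problems. The answer is negative already for $\bar F(x)=x$ on a square.

The method draws on probabilistic potential theory. Our kernel and second moment bound are of the kind used for random coverings by Kahane [7]; see [8, 9] for recent covering criteria. Theorem 1 is modelled on the estimates of Lyons [10] and Marchal [11] for percolation on trees. Bounding a hitting probability by a capacity through Cairoli's inequality [12] is the approach of Khoshnevisan and Shi [13]. That bound is informative only for small capacities. The convergence question concerns large ones and needs the further argument in Lemma 1. The series in Theorem 4(2) is akin to the tests for scalar partial maxima [14].

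## PROBLEM SETTING

Fix a Borel probability measure $\mu$ with support $X$. Open sets are understood to be open in $X$. We say that $z$ *dominates* $x$ if $\bar F(z)\ge\bar F(x)$ and $\bar F(z)\ne\bar F(x)$. Put

$$D(x)=\{z\in X: z\text{ dominates }x\},\qquad u(x)=\mu(D(x)).$$

For a finite set $Y$, let $\operatorname{nd}Y$ be its nondominated subset. Every other point of $Y$ is dominated by a point of $\operatorname{nd}Y$. Hence, for any set $B$,

$$\operatorname{nd}Y\text{ meets }B\iff\text{some point of }Y\cap B\text{ is dominated by no point of }Y\setminus B.\tag{2}$$

A *regular search* is a random sequence $\xi_1,\xi_2,\dots$ in $X$ with the following property. Given the preceding points, $\xi_N$ has a conditional density $p_N$ with respect to $\mu$, and $a\le p_N\le b$ for constants $0<a\le1\le b<\infty$. A *pure search* has $a=b=1$, so its points are independent with law $\mu$. We set

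$$X^N=\{\xi_1,\dots,\xi_N\},\qquad X_N^*=\operatorname{nd}X^N=\operatorname{nd}(X_{N-1}^*\cup\{\xi_N\}).$$

For example, let $\mu$ be normalized Lebesgue measure. Gaussian mutation of a parent in $X$, conditioned on feasibility, is regular for any rule of parent selection if the step size is bounded away from zero.

Convergence of sets means convergence in the Hausdorff metric. The set $\limsup X_N^*$ consists of the points whose every neighbourhood meets infinitely many $X_N^*$. The set $\liminf X_N^*$ is defined in the same way with "all but finitely many". Since $X$ is compact, the sequence converges exactly when these two sets coincide.

We also consider the approximate problems of [1] on random grids. At stage $N$ one draws $N$ independent pairs $(x_k,y_k)$ from an arbitrary law $\mu_N$ on $X\times\mathbb R^m$. Here $y_k$ estimates $\bar F(x_k)$, for instance by sample means or quantiles from a separate simulation at each point. Given $\bar\varepsilon^N\ge0$, the output is

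$$X_N^*(\bar\varepsilon^N)=\{x_k:\text{ there is no }j\text{ with }y_j>y_k+\bar\varepsilon^N\}.\tag{3}$$

We use two standard facts about Poisson processes [15]. The Harris inequality says that bounded increasing functions of the process are nonnegatively correlated. The Mecke formula computes the expected number of tuples of distinct points with a given property: one adds a fixed tuple to the process and integrates the probability of the property against the product intensity.

## MAIN RESULTS

**Definition 1** (capacity). For a Borel set $B\subseteq X$ and $t>0$, put

$$K(x,z)=\exp\{t\,\mu((D(x)\cap D(z))\setminus B)\},$$

$$\mathcal E(f)=\frac1t\int_BK(x,x)f(x)^2\,d\mu(x)+\int_B\!\int_B(K(x,z)-1)f(x)f(z)\,d\mu(x)\,d\mu(z).$$

The capacity of $B$ at time $t$ is

$$C_t(B)=\sup\Big\{1/\mathcal E(f):\ f\in L^2(B,\mu),\ f\ge0,\ \int_Bf\,d\mu=1\Big\},$$

with $C_t(B)=0$ if $\mu(B)=0$.

The first term of $\mathcal E$ measures how hard it is to find points of $B$ that are not dominated from outside. The second measures their tendency to be dominated together.

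We begin with two lemmas. The norm $\|\cdot\|$ is that of $L^2(\mathrm P)$.

**Lemma 1.** Let $\Pi$ be a Poisson process with finite intensity measure. Consider finitely many sets $U_j=H_{1j}\cap\dots\cap H_{dj}$, where for each $i$ the measurable sets $H_{ij}$ are linearly ordered by inclusion. Let $A_j$ be the event that $\Pi$ has no point in $U_j$. Suppose that a function $W$ of $\Pi$ satisfies

$$\mathrm EW=0,\qquad \mathrm EW^2\le v,\qquad \mathrm E(W\mid A_j)\ge1\quad\text{for all }j.$$

Then $\mathrm P(\text{no }A_j\text{ occurs})\ge\exp\{-c(v+v^{d+1})\}$, where $c$ depends only on $d$.

*Proof.* Let $\mathrm E_H$ denote conditional expectation given the restriction of $\Pi$ to $H$. Restrictions to disjoint sets are independent, so $\mathrm E_H\mathrm E_{H'}=\mathrm E_{H\cap H'}$. Put $T_iY=\max_j\mathrm E_{H_{ij}}|Y|$ and $T=T_1\cdots T_d$. Positivity of conditional expectation and Doob's inequality give, for any indices $j_1,\dots,j_d$,

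$$|\mathrm E_{H_{1j_1}}\cdots\mathrm E_{H_{dj_d}}Y|\le TY,\qquad\|TY\|\le2^d\|Y\|.\tag{4}$$

On $A_j$ we have $\mathrm E_{U_j}W=\mathrm E(W\mid A_j)\ge1$. Thus $\mathrm P(\bigcup_jA_j)\le\mathrm P(TW\ge1)\le4^dv$. This proves the lemma for $v\le4^{-d}/2$.

For larger $v$, put $\delta=(d\,2^{d+1})^{-2}$. Classify the indices $j$ by the $d$ integers

$$\lfloor\|\mathrm E_{H_{ij}}W\|^2/\delta\rfloor,\qquad i=1,\dots,d.$$

There are at most $(1+v/\delta)^d$ classes. Fix one. Let $H_i^-$ and $H_i^+$ be the smallest and the largest of its sets $H_{ij}$, and put

$$U^-=\bigcap_iH_i^-,\qquad\Delta_i=\mathrm E_{H_i^+}W-\mathrm E_{H_i^-}W.$$

By orthogonality, $\|\Delta_i\|^2=\|\mathrm E_{H_i^+}W\|^2-\|\mathrm E_{H_i^-}W\|^2\le\delta$. For $j$ in the class, $\mathrm E_{H_{ij}}\Delta_i=(\mathrm E_{H_{ij}}-\mathrm E_{H_i^-})W$. Replacing the factors of $\mathrm E_{U_j}$ one at a time therefore gives

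$$\mathrm E_{U_j}W-\mathrm E_{U^-}W=\sum_{i=1}^d\mathrm E_{H_1^-}\cdots\mathrm E_{H_{i-1}^-}\mathrm E_{H_{ij}}\cdots\mathrm E_{H_{dj}}\Delta_i\le R:=\sum_{i=1}^dT\Delta_i .$$

By (4), $\|R\|\le1/2$.

Let $Y=1-\mathrm E_{U^-}W-R$. If $Y>0$, then $\mathrm E_{U_j}W<1$ throughout the class, so no $A_j$ of the class occurs. Moreover, $\mathrm EY\ge1/2$ and $\|Y\|\le\frac32\sqrt{1+v}$. By the Cauchy–Schwarz inequality,

$$\mathrm P(\text{no }A_j\text{ of the class occurs})\ge\frac{(\mathrm EY)^2}{\mathrm EY^2}\ge\frac1{9(1+v)}.$$

The event on the left is increasing in $\Pi$. By the Harris inequality, it holds for all classes at once with probability at least $(9(1+v))^{-(1+v/\delta)^d}$. This gives the required bound for $v>4^{-d}/2$. ∎

**Lemma 2.** Let $\eta_1,\eta_2,\dots$ be independent and identically distributed. Let the event $A_k$ depend only on the first $2^{k+1}$ variables and be invariant under permutations of the first $2^k$. If $\sum_k\mathrm P(A_k)=\infty$, then almost surely infinitely many $A_k$ occur.

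*Proof.* For $l>k$, the function $g=\mathrm P(A_l\mid\eta_1,\dots,\eta_{2^l})$ is symmetric. Its Hoeffding decomposition [16] gives numbers $\sigma_r^2\ge0$ such that

$$\operatorname{Var}\mathrm E(g\mid\eta_1,\dots,\eta_j)=\sum_{r\ge1}\binom jr\sigma_r^2\le\frac j{2^l}\operatorname{Var}g,\qquad j\le2^l.$$

Taking $j=2^{k+1}$, we obtain

$$|\operatorname{Cov}(1_{A_k},1_{A_l})|\le2^{(k+1-l)/2}\sqrt{\mathrm P(A_k)\mathrm P(A_l)}.$$

So the variance of each partial sum of $\sum_k1_{A_k}$ is at most a constant times its mean. Chebyshev's inequality completes the proof. ∎

**Theorem 1** (on the probability of missing a set). Let $q_t(B)$ be the probability that the nondominated subset of a Poisson sample with intensity $t\mu$ misses the Borel set $B$. Then, with $C=C_t(B)$ and a constant $c_m$ depending only on $m$,

$$\exp\{-c_m(C+C^{m+2})\}\le q_t(B)\le\frac1{1+C}.\tag{5}$$

In particular, $1-q_t(B)$ and $\min\{1,C_t(B)\}$ agree up to factors depending only on $m$.

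*Proof.* We may assume $\mu(B)>0$. Let $\Pi'$ and $\Pi$ be the independent parts of the sample inside and outside $B$. Let $A_x$ be the event that $\Pi$ has no point in $D(x)$. By (2), $q_t(B)$ is the probability that $A_x$ fails for every $x\in\Pi'$. Thus

$$q_t(B)=\mathrm Ee^{-tV},\qquad V=\int_B1_{A_x}\,d\mu(x).\tag{6}$$

Put $M_x=1_{A_x}/\mathrm P(A_x)$. Then $\mathrm EM_x=1$, $\mathrm EM_xM_z=K(x,z)$ and $\mathrm P(A_x)=1/K(x,x)$.

For a density $f$ as in Definition 1, let $Z=t^{-1}\sum_{x\in\Pi'}f(x)M_x$. Given $\Pi$, its mean is $\int_BfM_x\,d\mu$ and its variance is $t^{-1}\int_Bf^2M_x^2\,d\mu$. Hence $\mathrm EZ=1$ and $\operatorname{Var}Z=\mathcal E(f)$. It follows that

$$1-q_t(B)\ge\mathrm P(Z>0)\ge\frac1{1+\mathcal E(f)},$$

which proves the upper bound in (5).

For the lower bound, note that $K$ is bounded and that the second term of $\mathcal E$ is a variance. So $\sqrt{\mathcal E}$ is an equivalent Hilbert norm on $L^2(B,\mu)$, and it has a minimizer $f_0$ on the closed convex set of densities. The associated bilinear form satisfies $\mathcal E(f_0,g)\ge\mathcal E(f_0)=1/C$ for every density $g$. Therefore $f=Cf_0$ satisfies $\int_Bf\,d\mu=\mathcal E(f)=C$ and

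$$t^{-1}K(x,x)f(x)+\int_B(K(x,z)-1)f(z)\,d\mu(z)\ge1\quad\text{for almost all }x\in B.$$

Let $B_1$ and $B_2$ be the subsets of $B$ where the first and the second term, respectively, is at least $1/2$. Put $V_i=\int_{B_i}1_{A_x}\,d\mu$. Then $V\le V_1+V_2$, and both $e^{-tV_i}$ are increasing in $\Pi$. By the Harris inequality,

$$q_t(B)\ge\mathrm Ee^{-tV_1}\cdot\mathrm Ee^{-tV_2}.$$

Since $t\,\mathrm EV_1=\int_{B_1}t\,K(x,x)^{-1}d\mu\le2C$, Jensen's inequality bounds the first factor below by $e^{-2C}$.

The second factor is the probability that $A_x$ fails for all $x\in\Pi'\cap B_2$. Put $W=2\big(\int_Bf(z)M_z\,d\mu(z)-C\big)$. Then $\mathrm EW=0$, $\mathrm EW^2\le4C$, and for $x\in B_2$

$$\mathrm E(W\mid A_x)=\mathrm E\,WM_x=2\int_B(K(x,z)-1)f(z)\,d\mu(z)\ge1.$$

Furthermore,

$$D(x)=\bigcap_{i=1}^m\{F_i\ge F_i(x)\}\cap\Big\{\sum_iF_i>\sum_iF_i(x)\Big\},$$

and each of these $m+1$ families of sets is linearly ordered as $x$ varies. Condition on the finite set $\Pi'$ and apply Lemma 1 with $d=m+1$ and $v=4C$. The lower bound follows. ∎

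To pass to a regular search, we realize it by rejection sampling. Let $\Gamma$ be a Poisson process of points $(x,h,t)\in X\times[0,b]\times(0,\infty)$ with intensity $d\mu\,dh\,dt$. Scan the points in order of $t$. When $N-1$ points have been accepted, accept the next one for which $h\le p_N(x)$.

Each scanned point is accepted with conditional probability $1/b$, and an accepted location has conditional density $p_N$. So the accepted locations have the law of the search. Their number $\nu(t)$ up to time $t$ is a Poisson process of rate one.

Let $\Gamma_\tau^c$ be the set of locations with $h\le c$ and $t\le\tau$. It is a Poisson sample with intensity $c\tau\mu$, and $\Gamma^a_\tau\subseteq X^{\nu(\tau)}\subseteq\Gamma^b_\tau$. Since $\nu(\tau)/\tau\to1$, almost surely for all large $\tau$

$$\Gamma^a_\tau\subseteq X^N\subseteq\Gamma^b_{8\tau}\qquad\text{whenever }2\tau\le N\le4\tau.\tag{7}$$

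By the *batches* of $\Gamma$ we mean its restrictions to the time intervals $(j-1,j]$, shifted to $(0,1]$. They are independent and identically distributed.

**Lemma 3.** Let $B$ be a Borel set, $0<\tau\le\sigma$ and $\kappa=b\sigma/(a\tau)$. Define two events:

- $\mathrm{Hit}(\tau,\sigma)$: some point of $\Gamma^a_\tau\cap B$ is dominated by no point of $\Gamma^b_\sigma\setminus B$;
- $\mathrm{Miss}(\tau,\sigma)$: every point of $\Gamma^b_\sigma\cap B$ is dominated by a point of $\Gamma^a_\tau\setminus B$.

For all $Y$ with $\Gamma^a_\tau\subseteq Y\subseteq\Gamma^b_\sigma$, the set $\operatorname{nd}Y$ meets $B$ on the first event and misses $B$ on the second. Moreover,

$$\mathrm P(\mathrm{Hit}(\tau,\sigma))\ge\frac{C_{b\sigma}(B)}{\kappa+C_{b\sigma}(B)},\qquad\mathrm P(\mathrm{Miss}(\tau,\sigma))\ge q_{a\tau}(B)^\kappa.$$

*Proof.* The first assertion follows from (2). For the first inequality, repeat the second moment argument of Theorem 1 with outside intensity $b\sigma\mu$ and inside intensity $a\tau\mu$, normalizing $Z$ by $a\tau$. The first term of the energy is multiplied by $\kappa\ge1$ and the second is unchanged, so $\operatorname{Var}Z\le\kappa\mathcal E(f)$. For the second inequality, the probability equals $\mathrm Ee^{-\kappa a\tau V}$, with $V$ as in (6) for $t=a\tau$. Apply Jensen's inequality. ∎

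**Theorem 2** (on convergence of regular search). Let $S\subseteq X$ be a nonempty compact set. For any regular search, $X_N^*\to S$ in probability if and only if, as $t\to\infty$,

$$C_t(B)\to\infty\quad\text{for every open }B\text{ that meets }S,\tag{8}$$

$$C_t(Q)\to0\quad\text{for every compact }Q\subseteq X\setminus S.\tag{9}$$

Thus all regular searches with the same $\mu$ converge in probability on the same problems and to the same set. For $S=X^*$ the following also hold.

1) Condition (9) is always satisfied.

2) If (8) fails, then almost surely $X_N^*$ does not converge to $X^*$.

3) If $\sum_N\frac1{N(1+C_N(B))}<\infty$ for every open $B$ that meets $X^*$, then $X_N^*\to X^*$ almost surely.

*Proof.* Convergence in probability to $S$ is equivalent to two requirements. Each open set meeting $S$ must be met with probability tending to one, and each compact set disjoint from $S$ with probability tending to zero. Necessity is clear. For sufficiency, cover $S$ by finitely many $\delta$-balls centred in $S$ and take $Q=\{x:\operatorname{dist}(x,S)\ge\delta\}$.

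Put $\kappa=8b/a$. By (7) and Lemma 3, for $2\tau\le N\le4\tau$ and $\tau\to\infty$,

$$q_{a\tau}(B)^\kappa-o(1)\le\mathrm P(X_N^*\cap B=\emptyset)\le\frac\kappa{\kappa+C_{8b\tau}(B)}+o(1).$$

By (5), the middle term tends to $0$ exactly when $C_t(B)\to\infty$, and to $1$ exactly when $C_t(B)\to0$. This proves the criterion.

1) If $x\notin X^*$, then by continuity all points of some nonempty open set dominate a whole neighbourhood of $x$. That open set is sampled almost surely. By compactness, every compact $Q\subseteq X\setminus X^*$ is almost surely missed by $X_N^*$ for all large $N$. This gives (9), and also $\limsup X_N^*\subseteq X^*$ almost surely.

2) Choose an open $B$ meeting $X^*$ and $\tau_k\to\infty$ with $C_{a\tau_k}(B)$ bounded. By (5) and Lemma 3, the events $\mathrm{Miss}(\tau_k,8\tau_k)$ have probabilities bounded away from zero. So infinitely many of them occur with positive probability. This event is invariant under finite permutations of the batches, so its probability is one by the Hewitt–Savage law. By (7), $X_N^*$ misses $B$ infinitely often.

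3) For large $k$, let $t_k$ maximize $C_N(B)$ over the integers $N\in[2^{k/2},2^{(k+1)/2})$. Then $\sum_k(1+C_{t_k}(B))^{-1}<\infty$. Put $\tau_k=t_k/(8b)$. By Lemma 3 and the Borel–Cantelli lemma, $\mathrm{Hit}(\tau_k,8\tau_k)$ occurs for all large $k$. The intervals $[2\tau_k,4\tau_k]$ cover all large integers, so $X_N^*$ meets $B$ for all large $N$. Apply this to a countable base of open sets and use the proof of 1). ∎

**Theorem 3** (on approximately computed objectives). In scheme (3), let $C^N(B)$ be the capacity of $B\times\mathbb R^m$ computed with $t=N$, the measure $\mu_N$, and

$$D(x,y)=\{(x',y'):y'>y+\bar\varepsilon^N\}.$$

Then $X_N^*(\bar\varepsilon^N)$ converges in probability to a nonempty compact $S\subseteq X$ if and only if (8) and (9) hold with $C^N$ in place of $C_t$, as $N\to\infty$.

*Proof.* The proof of Theorem 1 uses only two properties of dominance. It is a strict partial order, and its sets $D$ are intersections of members of at most $m+1$ linearly ordered families. Both properties hold here. It remains to replace a Poisson number of trials by exactly $N$.

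Let $h_k$ be the probability that the nondominated subset of $k$ independent trials from $\mu_N$ meets $B\times\mathbb R^m$. If trial $k+1$ turns a miss into a hit, it is the only trial with the property on the right of (2). By symmetry, $h_{k+1}-h_k\le1/(k+1)$.

If it turns a hit into a miss, it dominates the earliest of the previously nondominated trials in $B\times\mathbb R^m$. The probability that some nondominated trial among $k$ has $\mu_N(D)>r$ is at most $ke^{-r(k-1)}$. Hence $h_k-h_{k+1}\le r+ke^{-r(k-1)}$.

Taking $r=2\log k/(k-1)$ gives $|h_{k+1}-h_k|=O(k^{-1}\log k)$ with an absolute constant. If $\nu$ is a Poisson variable with mean $N$, then $\mathrm P(\nu<N/2)\le4/N$ and $\mathrm E|\nu-N|\le\sqrt N$. Therefore

$$|\mathrm Eh_\nu-h_N|=O(N^{-1/2}\log N),$$

uniformly in $\mu_N$, $\bar\varepsilon^N$ and $B$. Now use (5) and the first paragraph of the proof of Theorem 2. ∎

We return to exact objective values. Let $L_N(B)$ be the number of indices $k\le N$ for which $\xi_k\in B$ and no point of $X^N\setminus B$ dominates $\xi_k$.

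**Theorem 4** (on almost sure limits and rates).

1) For any regular search, almost surely (with $1/0=\infty$)

$$\limsup X_N^*=\Big\{x:\ \int_B\frac{d\mu}{u}=\infty\ \text{ for every open }B\ni x\Big\}.$$

2) For the pure search, almost surely

$$\liminf X_N^*=\Big\{x:\ \sum_N\frac{\mathrm P(L_N(B)\le1)}N<\infty\ \text{ for every open }B\ni x\Big\}.$$

In particular, $X_N^*\to X^*$ almost surely if and only if this series converges for every open $B$ that meets $X^*$.

3) Let $\rho\ge0$ be a finite Borel function on $X$, for example $\operatorname{dist}(\cdot,X^*)$. Let $r_N>0$ be regularly varying. For the pure search, almost surely (with $\inf\emptyset=\infty$)

$$\limsup_{N\to\infty}\frac{\max_{x\in X_N^*}\rho(x)}{r_N}=\inf\Big\{\gamma>0:\ \sum_N\frac{\min\{1,C_N(\{\rho>\gamma r_N\})\}}N<\infty\Big\}.$$

*Proof.* In 1) and 2) it suffices to treat a fixed open set $B$ and then use a countable base.

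1) Suppose that the integral is finite. A point of $\Gamma$ can enter $X_N^*$ only if no earlier point with $h\le a$ dominates it. The expected number of such points located in $B$ is

$$\int_B\int_0^\infty be^{-atu(x)}\,dt\,d\mu(x)=\frac ba\int_B\frac{d\mu}u<\infty.$$

Almost surely each of them has $u>0$, and so is eventually dominated by a point with $h\le a$. Hence only finitely many $X_N^*$ meet $B$.

Suppose that the integral is infinite. Call $(x,h,t)\in\Gamma$ *leading* if $x\in B$, $h\le a$, and no earlier point of $\Gamma$ dominates it. A leading point is accepted and enters $X_N^*$. It is enough to show that there are infinitely many. This is clear if $\mu(B\cap\{u=0\})>0$.

Otherwise, let $R$ count the leading points with $u(x)>\delta$. By the Mecke formula,

$$\mathrm ER=\frac ab\int_{B\cap\{u>\delta\}}\frac{d\mu}u\to\infty\qquad(\delta\to0).$$

If $x$ and $z$ are leading at times $s<t$, then $D(x)$ receives no point during $(0,s)$, and $D(z)$ receives none during $(s,t)$. Integrating the probability $e^{-bsu(x)-b(t-s)u(z)}$ gives $\mathrm ER(R-1)\le2(\mathrm ER)^2$. By the Paley–Zygmund inequality, $\mathrm P(R\ge\mathrm ER/2)\ge1/12$ once $\mathrm ER\ge1$.

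So there are infinitely many leading points with probability at least $1/12$. This event is invariant under finite permutations of the batches, so its probability is one.

2) Write $L_N=L_N(B)$. By (2), $X_N^*$ misses $B$ exactly when $L_N=0$. The event $J_N=\{L_{N-1}=0<L_N\}$ says precisely that $L_N=1$ and that the counted index is $N$. By symmetry,

$$\mathrm P(J_N)=\frac{\mathrm P(L_N=1)}N,\qquad\mathrm P(J_N\cap J_{N'})\le\frac{\mathrm P(J_{N'})}N\quad(N<N').\tag{10}$$

The inequality holds because $J_{N'}$ is invariant under permutations of the first $N$ trials.

If the series converges, only finitely many $J_N$ occur. So $L_N$ is eventually positive or eventually zero. The latter has probability at most $\liminf\mathrm P(L_N=0)=0$.

Suppose that the series diverges. Let $A_k$ be the event that $L_N=0$ for some $2^k\le N<2^{k+1}$. Clearly

$$\mathrm P(A_k)\ge\sum_{2^k\le N<2^{k+1}}\mathrm P(L_N=0)/N.$$

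Let $R_k$ count the events $J_N$ that occur for $2^k<N\le2^{k+1}$. By (10), $\mathrm ER_k^2\le3\,\mathrm ER_k$. Therefore also

$$\mathrm P(A_k)\ge\mathrm P(R_k>0)\ge\frac13\sum_{2^k<N\le2^{k+1}}\mathrm P(L_N=1)/N.$$

Thus $\sum_k\mathrm P(A_k)=\infty$. By Lemma 2, $B$ is almost surely missed infinitely often.

3) Let $\ell$ be the upper limit on the left. Fix $\gamma>0$ and put $B_N=\{\rho>\gamma r_N\}$ and $\pi_N=1-q_N(B_N)$. By Theorem 1, the series in the statement converges exactly when $\sum\pi_N/N$ does. We show that divergence implies $\ell\ge\gamma$ and convergence implies $\ell\le\gamma$, almost surely.

In the divergent case, apply Lemma 2 to the batches and to the events that $\operatorname{nd}\Gamma^1_N$ meets $B_N$ for some $2^k\le N<2^{k+1}$. It follows that $X^*_{\nu(N)}$ meets $B_N$ infinitely often. Since $r_{\nu(N)}/r_N\to1$, we get $\ell\ge\gamma$.

In the convergent case, fix $1<\theta\le\sqrt2$. For large $k$, let $N_k$ minimize $\pi_N$ over the integers in $[\theta^k,\theta^{k+1})$. Then $\sum_k\pi_{N_k}<\infty$. By Lemma 3, the event $\mathrm{Miss}(N_k,N_{k+1})$ for the set $B_{N_k}$ fails with probability at most $2\pi_{N_k}$. Hence, almost surely for large $k$, we have $\rho\le\gamma r_{N_k}$ on $X^*_{\nu(t)}$ for all $t\in[N_k,N_{k+1}]$. If $\alpha$ is the index of regular variation, this gives $\ell\le\gamma\theta^{2|\alpha|}$. Let $\theta\downarrow1$. ∎

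We now evaluate the criteria for convex and linear problems. For a nonzero weight vector $\lambda\ge0$, let $G(\lambda)$ be the set of maximizers of $\sum_i\lambda_iF_i$ on $X$. In a linear problem these sets are faces of $X$, and their union is $X^*$ by the separation theorem.

**Definition 2** (trade-off face). A face $G$ is a trade-off face if $G=G(\lambda)$ for some $\lambda$ such that a criterion $F_j$ with $\lambda_j>0$ is nonconstant on $G$.

**Theorem 5** (on convex and linear problems). Let $X$ be a convex body with normalized volume $\mu$, and let the search be regular.

1) Suppose that each $F_i$ is quasiconcave and takes no value on a set of positive volume. Then $\limsup X_N^*=X^*$ almost surely, and $X_N^*$ cannot converge in probability to any fixed compact set other than $X^*$.

2) Let $X$ be a polytope and let the $F_i$ be linear and nonconstant. If $X^*$ is a single point or a union of trade-off faces, then $X_N^*\to X^*$ almost surely. Otherwise $X_N^*$ almost surely has no limit, and it does not converge in probability to any fixed set.

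*Proof.* We use two observations. First, suppose that $B$ contains the $r$-neighbourhood in $X$ of a point $x$. For every convex $V$ with $x\in V\subseteq X$, a homothety centred at $x$ gives

$$\mu(V\cap B)\ge\beta\mu(V),\tag{11}$$

where $\beta\in(0,1]$ depends only on $r$ and $X$.

Second, call $V$ an *upper set* if $D(z)\subseteq V$ for all $z\in V$. Let $V_1,\dots,V_k$ be disjoint upper sets with $\mu(V_l)=1/t$ and $\mu(V_l\cap B)\ge\beta/t$. Let $f$ spread mass $1/k$ uniformly over each $V_l\cap B$. The kernel $K$ is at most $e$ on each $V_l\times V_l$ and equals $1$ between different sets. Hence $\mathcal E(f)\le e/(k\beta)+(e-1)/k$, and

$$C_t(B)\ge k\beta/(2e).\tag{12}$$

1) Let $x\in X^*$ and let $B$ be an open or closed ball about $x$. The sets

$$V_s=\{z:F_i(z)\ge F_i(x)-s\text{ for all }i\}$$

are convex upper sets containing $x$. Weak optimality gives $V_0\subseteq\bigcup_i\{F_i=F_i(x)\}$. Since level sets are null, $\mu(V_s)$ increases continuously from $0$ to $1$. It is positive for $s>0$.

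On $V_s$ we have $u\le\mu(V_s)$. So (11) gives $\int_{B\cap V_s}d\mu/u\ge\beta$ for all $s>0$, although $\mu(V_s)\to0$ as $s\to0$. Thus $1/u$ is not integrable on $B$, and Theorem 4 gives $\limsup X_N^*=X^*$.

By (12) with $k=1$, the capacity $C_t(B)$ does not tend to zero. By (9), any limit $S$ in probability contains $X^*$. The reverse inclusion follows from $\limsup X_N^*\subseteq X^*$.

2) If $X^*$ is a point, convergence follows from $\limsup X_N^*\subseteq X^*$.

Let $G(\lambda)$ be a trade-off face, with $j$ as in Definition 2, and let $B$ be an open set meeting it. Choose a closed segment in $G(\lambda)\cap B$ on which $F_j$ is nonconstant. For $x$ on this segment, put

$$V(x,s)=\{z:F_i(z)\ge F_i(x)-s\text{ whenever }\lambda_i>0\}.$$

This is a convex upper set. Since $\sum_i\lambda_i(F_i(z)-F_i(x))\le0$, its points satisfy

$$|F_j(z)-F_j(x)|\le s\sum_i\lambda_i/\lambda_j.\tag{13}$$

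Its measure is continuous in $s$, vanishes at $s=0$, and is at least a constant times $s^n$ for small $s$. So for large $t$ it equals $1/t$ at some $s=O(t^{-1/n})$, uniformly in $x$.

By (13), suitably spaced points of the segment give at least $ct^{1/n}$ disjoint sets of this kind, with $c>0$. By (11) and (12), $C_t(B)\ge c't^{1/n}$. If $X^*$ is a union of trade-off faces, Theorem 2(3) now gives almost sure convergence.

In the remaining case, some face $G=G(\lambda)$ is maximal among the faces of this form and is not a trade-off face. Let $I$ be the set of indices of the criteria that are constant on $G$. It contains the support of $\lambda$. We establish two properties of $G$.

*For each $i\in I$, the set of maximizers of $F_i$ is exactly $G$.* Move the weights linearly from $\lambda$ to the $i$-th unit vector. The weighted sum remains constant on $G$. If a vertex outside $G$ ever reached this constant value, then at the first such moment the maximizing face would strictly contain $G$. This contradicts maximality.

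*There are distinct $x,x'\in G$ with $F_j(x')>F_j(x)$ for all $j\notin I$.* If $I$ contains all indices, the first property gives $X^*=G$, and this is not a single point. Otherwise, suppose that no such pair exists. By Gordan's theorem of the alternative, some nonzero $\eta\ge0$ supported outside $I$ makes $\sum_j\eta_jF_j$ constant on $G$. Comparing values at vertices gives $G(\lambda+\theta\eta)=G$ for small $\theta>0$. Then $G$ is a trade-off face, a contradiction.

Choose disjoint open neighbourhoods $B\ni x$ and $B'\ni x'$ such that $F_j(z')>F_j(z)$ for $z\in B$, $z'\in B'$ and $j\notin I$. The nonnegative affine functions $g_i=\max_XF_i-F_i$, $i\in I$, vanish at the same vertices. So there is $\Lambda\ge1$ with $g_i\le\Lambda g_l$ on $X$ for all $i,l\in I$. Let $g$ be one of these functions. For $t\ge1$ choose $s$ with $\mu\{g\le s\}=1/t$.

A homothety centred at $x'$, with a ratio independent of $t$, maps $\{g\le s\}$ into $B'\cap\{g\le s/\Lambda^2\}$. The latter set therefore has measure at least $\beta'/t$ for a fixed $\beta'>0$. With probability at least $e^{-1}(1-e^{-\beta'})$, a Poisson sample of intensity $t\mu$ has a point $z'$ in this set and no point in $B\cap\{g\le s\}$. Every sample point $z\in B$ then satisfies

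$$g_i(z')\le s/\Lambda<g(z)/\Lambda\le g_i(z),\qquad i\in I,$$

so $z'$ dominates $z$.

Thus $q_t(B)$ is bounded away from zero, and $C_t(B)$ is bounded by (5). By Theorem 2, $X_N^*$ does not converge to $X^*$ in probability, and almost surely it does not converge to $X^*$. By part 1), no other limit is possible. ∎

**Remark 1.** For $\bar F(x)=x$ on $[0,1]^2$, the set $X^*$ consists of two edges, and there are no trade-off faces. Every regular search with uniform $\mu$ therefore diverges almost surely.

This example also shows that the upper bound on the densities cannot be dropped from Theorem 2. Draw $\xi_N$ independently and uniformly from $[0,1]^2$ or from $[1-2^{-N},1]^2$, each with probability $1/2$. Fix $\delta>0$. By the Borel–Cantelli lemma, $X^N$ eventually meets $[1-2^{-N/2},1]^2$, while none of its points outside $[1-\delta,1]^2$ has a coordinate as large as $1-2^{-N/2}$. Hence $X_N^*\to\{(1,1)\}$ almost surely.

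**Remark 2.** Convergence in probability does not imply almost sure convergence, even for the pure search. On $[0,1]$ with Lebesgue measure, take

$$F_1(x)=-\min\{x,\varphi(1-x)\},\qquad F_2(x)=x,\qquad\varphi(s)=s\log(e/s),\quad\varphi(0)=0.$$

Then $X^*=\{0,1\}$. Let $s_0$ and $s_1$ be the distances from $X^N$ to $0$ and to $1$. The rightmost trial is always retained. Outside an event of exponentially small probability, a fixed small interval $[0,\delta)$ is missed exactly when $\varphi(s_1)\le s_0$.

The probability of this tends to zero, since $Ns_0$ is tight and $N\varphi(s_1)\to\infty$ in probability. It is at least $c/\log N$ for large $N$, as the event $\{s_0\ge1/N,\ s_1\le1/(3N\log N)\}$ shows. So $X_N^*\to X^*$ in probability, but the series in Theorem 4(2) diverges.

## CONCLUSIONS

For random search that keeps all nondominated points and has sampling densities bounded above and away from zero, convergence in probability depends only on the problem and the reference measure. It is decided by the capacities $C_t$. The almost sure cluster points are exactly the points near which the reciprocal probability of domination is not integrable. For pure search, almost sure convergence and the one-sided rate of approach are decided by series tests, which answers the question raised in [1]. The capacity criterion also applies to random grids with independent evaluation errors. The results do not cover archives of bounded size, step sizes tending to zero, or evaluation errors shared between grid points.

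1. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitelnaya tekhnika. — 2015. — No. 179.
2. Hanne T. On the convergence of multiobjective evolutionary algorithms // European J. of Operational Research. — 1999. — 117. — P. 553–564.
3. Laumanns M., Zenklusen R. Stochastic convergence of random search methods to fixed size Pareto front approximations // European J. of Operational Research. — 2011. — 213. — P. 414–421.
4. Schütze O., Coello Coello C.A., Tantar E., Talbi E.-G. Computing a finite size representation of the set of approximate solutions of an MOP. — arXiv:0804.0581, 2008.
5. Zheng R., Deng J., Wang Z. Weak Pareto boundary: the Achilles' heel of evolutionary multi-objective optimization. — arXiv:2505.13854, 2025.
6. Goldie C.M., Resnick S. Records in a partially ordered set // Ann. Probab. — 1989. — 17. — P. 678–699.
7. Kahane J.-P. Recouvrements aléatoires et théorie du potentiel // Colloq. Math. — 1990. — 60/61. — P. 387–411.
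8. Anttila R., Myllyoja M. Dvoretzky covering problem for general measures. — arXiv:2601.11470, 2026.
9. Zhou Y. The higher-dimensional Shepp problem: an exact criterion for random ball coverings of tori. — arXiv:2609.02156, 2026.
10. Lyons R. Random walks, capacity and percolation on trees // Ann. Probab. — 1992. — 20. — P. 2043–2088.
11. Marchal P. The best bounds in a theorem of Russell Lyons // Electron. Commun. Probab. — 1998. — 3. — P. 91–94.
12. Cairoli R. Une inégalité pour martingales à indices multiples et ses applications // Séminaire de Probabilités IV. — Berlin: Springer, 1970. — P. 1–27.
13. Khoshnevisan D., Shi Z. Brownian sheet and capacity // Ann. Probab. — 1999. — 27. — P. 1135–1159.
14. Klass M.J. The minimal growth rate of partial maxima // Ann. Probab. — 1984. — 12. — P. 380–389.
15. Last G., Penrose M. Lectures on the Poisson process. — Cambridge: Cambridge University Press, 2018.
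16. Hoeffding W. A class of statistics with asymptotically normal distribution // Ann. Math. Statist. — 1948. — 19. — P. 293–325.
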